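# On Comparing Confusion Matrices in Jury Selection by Pairs of Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowd worker who answers a task with $\ell$ labels is commonly described by a confusion matrix. Zheng, Cheng, Maniu and Mo left open which confusion matrices contribute more to the Jury Quality (JQ) under Bayesian Voting. We say that one jury *dominates* another if its JQ is at least as high under every prior and alongside any other workers. Deciding dominance is coNP-hard, even for single workers. We show that it can nevertheless be read off from pairs of labels, up to a few extra workers.

Suppose that the votes of jury $A$ are independent given the truth and have bounded likelihood ratios, and that on average its workers separate every two labels by a fixed amount. If $A$ is at least as good as jury $B$ on every two-label task, then $A$ together with $O(\log \ell)$ further such workers dominates $B$, whatever the jury sizes. If the likelihood ratios of $B$ are bounded too, it suffices to compare an additive score made of pairwise Rényi divergences. The order $\log\ell$ is optimal when workers may have any finite answer set. Without separation, $O(\log (n\ell))$ extra workers suffice for a jury $A$ of size $n$, and the term $\log n$ is necessary when $B$ is unrestricted. For workers with bounded likelihood ratios, we deduce the exact exchange rate between two confusion matrices and determine all additive scores that respect JQ.

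## 1. INTRODUCTION

A task provider with a limited budget has to decide which workers to hire. This is the *Jury Selection Problem* (JSP) of Cao et al. [4]. Zheng et al. [23] showed that the votes should be combined by Bayesian Voting (BV). They also showed that on yes/no tasks, replacing a worker by one of higher quality never lowers the JQ, provided both qualities are at least $1/2$. A single number therefore ranks such workers in every jury.

On multiple-choice tasks, a worker is described by a confusion matrix [5], and it is no longer clear what "higher quality" means. Section 7.3 of [23] poses this as an open question and falls back on the heuristic scores of [11, 17]. The JQ itself is of little help. It depends on the prior and on all other members of the jury, and the algorithm of [23] needs time exponential in $\ell$ to estimate it.

We ask two questions. (1) Can juries be compared by looking at two labels at a time? (2) Is there a score, computed separately for each worker and then added up, that tells which jury is better?

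Taken literally, the first question has a negative answer. Consider three labels. Worker $C$ rules out one wrong label, chosen at random. Worker $D$ names the true label half of the time and otherwise abstains. If only two labels are possible, each worker reveals the truth with probability $1/2$, so they are equivalent. Under the uniform prior on three labels, however, their JQs are $1/2$ and $2/3$.

One might expect such differences to accumulate over a large jury. Our main result, Theorem 2, says that they do not. For workers with bounded likelihood ratios who separate all labels, the entire difference is repaired by $O(\log \ell)$ extra workers, regardless of the jury sizes. The repaired jury loses no JQ under any prior, and $\log \ell$ is the right order. With the same overhead, the second question has a positive answer as well. The score is the list of Rényi divergences between pairs of rows of the confusion matrix.

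The closest earlier results concern Blackwell's order, which compares information sources in all decision problems. Mu et al. [16] treat many copies of one source with two labels. Farooq et al. [7] treat many copies with more labels, and there divergences among three or more rows are indispensable. We show that pairs of rows suffice for JQ. Our bounds are non-asymptotic and allow all workers to be different. The constants in them are large, and we have not tried to optimize them.

Section 2 defines the problem. Section 3 proves the hardness result and states the main theorem. Sections 4 and 5 treat two labels and many labels, respectively. Section 6 gives the lower bounds, and Section 7 gives applications. Section 8 discusses related works, and Section 9 concludes.

## 2. DATA MODEL & PROBLEM DEFINITION

### 2.1 Data Model

A task has one true label in $\{0,\dots,\ell-1\}$, where $\ell\ge2$. A *worker* is a stochastic matrix $C$, where $C_{tv}$ is the probability of answer $v$ when the truth is $t$. We allow any finite answer set, which includes the square matrices of [23].

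A *jury* $A$ is a finite multiset of workers whose votes are independent given the truth. We write $A_t$ for the law of its voting $V$ under label $t$, and $C^m$ for $m$ independent workers with matrix $C$. Unions of juries keep multiplicities. Under a prior $\alpha$, BV is the optimal strategy [23], and its quality is

$$JQ(A,\alpha)=\sum_V\max_t\ \alpha_tA_t(V).$$

We fix two parameters $\Lambda\ge1$ and $\gamma>0$.

- A worker is *$\Lambda$-bounded* if $C_{sv}\le e^\Lambda C_{tv}$ for all $s,t,v$. A jury is $\Lambda$-bounded if each member is. The parameter $\Lambda$ plays the role of *upper* in [23].
- A jury of $n$ workers is *$\gamma$-separating* if $\sum_V\sqrt{A_s(V)A_t(V)}\le e^{-\gamma n/2}$ for all $s\ne t$. This holds whenever each member is $\gamma$-separating.

Every positive matrix with distinct rows has both properties for some $\Lambda$ and $\gamma$. We measure overheads in copies of a *reference worker* $G$, who may be any $\Lambda$-bounded, $\gamma$-separating worker. **Constants hidden in $O(\cdot)$ depend only on $\Lambda$ and $\gamma$.**

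For a $\gamma$-separating jury of size $n$, the maximum-likelihood label is wrong under truth $t$ with probability at most

$$\sum_{s\ne t}\sum_V\sqrt{A_s(V)A_t(V)}\le \ell e^{-\gamma n/2}.\tag{1}$$

Throughout, strategies and events may depend on independent coin flips as well as on the votes.

### 2.2 Problem Definition

**DEFINITION 1.** *Jury $A$ dominates jury $B$, written $A\succeq B$, if $JQ(A\cup J,\alpha)\ge JQ(B\cup J,\alpha)$ for every jury $J$ and every prior $\alpha$. It dominates $B$ on pairs, written $A\succeq_2B$, if $JQ(A,\alpha)\ge JQ(B,\alpha)$ for every prior supported on two labels.*

Our problem is to describe $\succeq$. We will use the following standard reformulation.

**LEMMA 1.** *The following are equivalent.*

1. *$A\succeq B$.*
2. *$JQ(A,\alpha)\ge JQ(B,\alpha)$ for all $\alpha$.*
3. *For every strategy of $B$, some strategy of $A$ is at least as accurate under each true label.*

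PROOF. Extend $JQ(A,\cdot)$ homogeneously to nonnegative vectors. Then $JQ(A\cup J,\alpha)=\sum_U JQ(A,(\alpha_tJ_t(U))_t)$, where $U$ ranges over the votings of $J$. So statements 1 and 2 are equivalent.

The vectors that lie below the accuracy vector of some strategy of $A$ form a closed convex down-set. Its support function in nonnegative directions is $JQ(A,\cdot)$. The separating hyperplane theorem now shows that statements 2 and 3 are equivalent. □

Given a strategy of $B$, let $M_{ts}$ be the probability that it returns $s$ under truth $t$, and let $\varepsilon_t=1-M_{tt}$. Suppose that $A\succeq_2B$. Applying Lemma 1 to the labels $s\neq t$ gives an event $F_{st}$ for $A$ with

$$A_s(F_{st}^c)\le\varepsilon_s,\qquad A_t(F_{st})\le M_{ts}.\tag{2}$$

## 3. COMPARING TWO JURIES

### 3.1 coNP-hardness of Exact Comparison

**THEOREM 1.** *When $\ell$ is part of the input, deciding $C\succeq D$ is coNP-hard, even for two single $1$-bounded workers.*

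PROOF. Take a graph on the $\ell$ labels and an integer $3\le k\le\ell$. Let the set family $\mathcal C$ contain two copies of each edge. Let $\mathcal D$ contain $\ell^2$ copies of each non-edge and $k-1$ copies of the set of all labels. Add singletons until every label lies in exactly $d$ sets of each family, for some common $d$. Then add empty sets until both families have the same size $N$.

Worker $C$ has one column for each $X\in\mathcal C$. Its entries are $2/(N+d)$ on the rows in $X$ and $1/(N+d)$ on the other rows. Define $D$ from $\mathcal D$ in the same way. Let $\alpha_*=\max_t\alpha_t$, and let $\mathrm{cov}_{\mathcal C}(S)$ count the sets of $\mathcal C$ that meet $S$. Then

$$(N+d)\,JQ(C,\alpha)=N\alpha_*+\int_0^\infty \mathrm{cov}_{\mathcal C}\big(\{t:2\alpha_t-\alpha_*>v\}\big)\,dv .$$

By this identity, and by taking $\alpha$ uniform on $S$, we have $C\succeq D$ exactly when $\mathrm{cov}_{\mathcal C}(S)\ge\mathrm{cov}_{\mathcal D}(S)$ for all nonempty $S$. Since $\mathrm{cov}(S)=d|S|-\sum_X(|S\cap X|-1)_+$, this condition reads

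$$2\,\mathrm{edges}(S)\le \ell^2\,\mathrm{nonedges}(S)+(k-1)(|S|-1).$$

It fails exactly when $S$ is a clique with at least $k$ vertices. □

### 3.2 An Additive Score

**DEFINITION 2 (SCORE).** *The score of a $\Lambda$-bounded jury $A$ is the function*

$$R_A(s,t,\lambda)=\frac1{\lambda-1}\ln\sum_V A_s(V)^\lambda A_t(V)^{1-\lambda},\qquad s\ne t,\quad \lambda\in[1/2,\infty].$$

*The sum runs over votings of positive probability, and the values at $\lambda=1,\infty$ are defined by continuity.*

These are Rényi divergences. They are continuous and nondecreasing in $\lambda$, and the value at $\lambda=1$ is the Kullback–Leibler divergence [21]. Inequalities between scores are meant pointwise. Independence gives $R_{A\cup B}=R_A+R_B$. A jury of size $n$ is $\gamma$-separating exactly when $R_A\ge\gamma n$.

**THEOREM 2 (MAIN THEOREM).** *Let $A$ be a $\Lambda$-bounded jury of $n\ge1$ workers. Suppose that either*

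*(a) $B$ is any jury and $A\succeq_2B$; or*

*(b) $B$ is $\Lambda$-bounded and $R_A\ge R_B$.*

*Then $A\cup G^m\succeq B$ for some $m=O(\log(n\ell))$. If $A$ is $\gamma$-separating, then $m=O(\log \ell)$ suffices.*

*Conversely, $A\succeq B$ implies (a), and it implies (b) when $B$ is $\Lambda$-bounded.*

The converse follows from known results. By Blackwell's theorem for two states [2], $A\succeq_2B$ holds exactly when, for each pair $s,t$, one stochastic map sends $A_s$ to $B_s$ and $A_t$ to $B_t$. Such a map cannot increase a Rényi divergence [21]. The next two sections prove the forward direction.

## 4. DECISION-MAKING TASKS

In this section we show that a constant margin in score gives dominance on pairs. We then give three ways to adjust a test between two labels.

### 4.1 A Tail Estimate

Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$. For a finitely valued random variable $X$, put $\psi(\theta)=\ln\mathbb E e^{\theta X}$ and

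$$I^\pm(y)=\sup_{\pm\theta\ge0}\big(\theta y-\psi(\theta)\big),\qquad z(y)=\sqrt{2I^+(y)}-\sqrt{2I^-(y)} .$$

At most one of $I^\pm(y)$ is nonzero. The function $z$ is nondecreasing. It is continuous on $[\min X,\max X]$ and infinite outside this interval.

The following lemma is a technical tool. Its form is that of the binomial inequality in [24], and a bounded-shift statement for other sums is suggested in [18]. The proof combines tilting with the Berry–Esseen theorem, as in [6, 20].

**LEMMA 2.** *Let $X$ be a sum of independent finitely valued variables, each lying in an interval of length $b>0$. For all $y$,*

$$\bar\Phi(z(y+110b))\le\Pr(X>y)\le\Pr(X\ge y)\le\bar\Phi(z(y-110b)).$$

PROOF. We may assume that $b=1$ and that $X$ is not constant. Since $z$ is monotone, it suffices to prove

$$\Pr(X\ge x+108)\le\bar\Phi(z(x))\le\Pr(X>x-108)\tag{3}$$

for $x\notin\{\min X,\max X\}$. This is trivial outside $[\min X,\max X]$, so let $x=\psi'(\theta)$. Replacing $X$ by $-X$ if needed, we assume $\theta\ge0$.

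Tilt the law of $X$ by $e^{\theta X-\psi(\theta)}$. Under the tilted law, $W=X-x$ is a sum of independent centered variables bounded by $1$, and its variance is $\sigma^2=\psi''(\theta)$. Put $r=z(x)$ and $\mu(v)=e^{v^2/2}\bar\Phi(v)$. Then (3) says that $T^+\le\mu(r)\le T^-$, where

$$T^+=\mathbb E[e^{-\theta W};W\ge108],\qquad T^-=\mathbb E[e^{-\theta W};W>-108].$$

We have $r^2=2\int_0^\theta v\psi''(v)\,dv$ and $|\psi'''|\le\psi''$. Hence $e^{-\theta/2}\theta\sigma\le r\le e^{\theta/2}\theta\sigma$. On $v\ge0$, the function $\mu(v)$ decreases and $v\mu(v)$ increases. Therefore

$$e^{-\theta/2}\mu_0\le\mu(r)\le e^{\theta/2}\mu_0,\qquad \mu_0:=\mu(\theta\sigma)=\int_0^\infty e^{-\theta v}\varphi_\sigma(v)\,dv,$$

where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. We consider two cases.

(1) $\sigma\ge10$. By the Berry–Esseen theorem, whose constant is below $1$ [19], the probability that $W$ lies in any interval is within $2/\sigma$ of its normal value. Also $\varphi_\sigma\ge0.24/\sigma$ on $[-10,10]$. Integrating over level sets gives

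$$T^+\le\int_{10}^\infty e^{-\theta v}\varphi_\sigma(v)\,dv+\frac{2e^{-10\theta}}\sigma\le\int_{1/2}^\infty e^{-\theta v}\varphi_\sigma(v)\,dv\le e^{-\theta/2}\mu_0 .$$

The same argument for the function $\min\{e^{-\theta W},e^{\theta/2}\}$ on $W>-10$ gives

$$T^-\ge \frac{0.28\,e^{\theta/2}}\sigma+\int_{-1/2}^\infty e^{-\theta v}\varphi_\sigma(v)\,dv\ge e^{\theta/2}\mu_0 .$$

The last step uses $\varphi_\sigma(v-\frac12)\ge\varphi_\sigma(v)$ for $v\ge\frac12$, together with $\int_0^{1/2}\varphi_\sigma\le0.2/\sigma$.

(2) $\sigma<10$. Jensen's inequality gives $\mu_0\ge e^{-10\theta}/2$. Chebyshev's inequality then gives $T^+\le e^{-108\theta}/100\le e^{-\theta/2}\mu_0$.

Since $\mu(r)\le1/2$, it remains to show that $T^-\ge1/2$. Note that $\mathbb E[|W|;W\le-108]\le\sigma^2/108$. If $\theta\sigma^2\le27$, then $e^{-\theta W}\ge1-\theta W$ gives $T^-\ge0.99-1/4$. Otherwise, we use $\mathbb EW^4\le3\sigma^4+\sigma^2$ and Hölder's inequality to get $\mathbb E|W|\ge\sigma^3/\sqrt{\mathbb EW^4}\ge\sigma^2/18$. Thus

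$$T^-\ge\theta\,\mathbb E[|W|;-108<W<0]\ge\theta\sigma^2\left(\tfrac1{36}-\tfrac1{108}\right)\ge\tfrac12 .\qquad\square$$

### 4.2 A Constant Margin Suffices

Fix labels $s\ne t$. For a $\Lambda$-bounded jury $A$, let $L_A=\ln(A_s(V)/A_t(V))$. Define $\psi_A$, $I_A^\pm$ and $z_A$ from the law of $L_A$ under $A_s$. Lemma 2 applies to it with the shift $\Delta:=220\Lambda$. By Definition 2,

$$\psi_A(\theta)=\begin{cases}\theta\,R_A(s,t,1+\theta),&\theta\ge-1/2,\\ -(1+\theta)\,R_A(t,s,-\theta),&\theta\le-1/2.\end{cases}\tag{4}$$

**LEMMA 3.** *Let $A$ and $B$ be $\Lambda$-bounded, and let $0<\zeta\le1/2$ and $h\ge0$. If $R_A\ge R_B+(2\Delta+h)/\zeta$, then*

$$A_s(L_A\ge y+h)\ge B_s(L_B\ge y)\qquad\text{for all } y\ge\psi_B'(\zeta-1)+\Delta .$$

PROOF. Put $d=2\Delta+h$ and $x=y-\Delta$. For $\theta\ge0$, Equation 4 gives $\psi_A(\theta)\ge\psi_B(\theta)+\theta d$. So $I_A^+(x+d)\le I_B^+(x)$.

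For $\theta\in[\zeta-1,0]$ we have $\min\{|\theta|,1+\theta\}\ge\zeta|\theta|$, so $\psi_A(\theta)\le\psi_B(\theta)+\theta d$. Since $x\ge\psi_B'(\zeta-1)$, the supremum defining $I^-_B(x)$ is attained in this interval. So $I_A^-(x+d)\ge I_B^-(x)$.

Together these give $z_A(y+h+\Delta)\le z_B(y-\Delta)$, and Lemma 2 finishes the proof. □

**THEOREM 3.** *If $A$ and $B$ are $\Lambda$-bounded juries of any sizes and $R_A\ge R_B+1320\Lambda$, then $A\succeq_2B$.*

PROOF. Under the prior proportional to $(1,e^y)$ on $(s,t)$, the error of BV is $o_A(y)/(1+e^y)$, where

$$o_A(y)=\sum_V\min\{A_s(V),e^yA_t(V)\}=1-\int_y^\infty e^{y-v}A_s(L_A\ge v)\,dv .$$

Let $y_0=\psi_B'(-1/2)$. The margin equals $6\Delta$, so Lemma 3 with $\zeta=1/2$ and $h=0$ gives $o_A(y)\le o_B(y)$ for $y\ge y_0+\Delta$. Exchanging $s$ and $t$ negates both $y$ and $y_0$, and this covers $y\le y_0-\Delta$.

Now let $|y-y_0|\le\Delta$, and put $I=I_B^-(y_0)=-y_0/2-\psi_B(-1/2)$. By Lemma 2,

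$$o_B(y)\ge e^{-2\Delta}B_s(L_B<y_0+\Delta)\ge e^{-2\Delta}\,\bar\Phi(\sqrt{2I}).$$

Taking $\theta=-1/2$ shows that $I_A^-(y_0+\Delta)\ge I+5\Delta/2$. Lemma 2 and the monotonicity of $\mu$ then give

$$A_s(L_A\le y_0)\le\bar\Phi(\sqrt{2I+5\Delta})\le e^{-5\Delta/2}\,\bar\Phi(\sqrt{2I})\le e^{-\Delta/2}o_B(y).$$

Exchanging the labels gives $e^yA_t(L_A\ge y_0)\le e^{-\Delta/2}o_B(y)$. Adding the two bounds, we obtain $o_A(y)\le2e^{-\Delta/2}o_B(y)\le o_B(y)$. □

### 4.3 Adjusting a Test

In the next three lemmas, $A$ is a $\Lambda$-bounded jury of $n\ge1$ workers. The first lemma removes a small part of one error and raises the other error by a constant factor.

**LEMMA 4 (SHRINKING).** *If $A_t(F)\le a\le1$ and $A_s(F^c)\le\varepsilon$, then some event $F'$ satisfies $A_t(F')\le a-a(1-a)/n$ and $A_s(F'^c)\le2e^\Lambda\varepsilon$.*

PROOF. Form $V'$ from $V$ by choosing a worker uniformly at random and redrawing her vote from row $t$ of her matrix. Let $F'$ be the event that $F$ occurs for both $V$ and $V'$, using independent coins. Under label $s$, the law of $V'$ is at most $e^\Lambda A_s$. This gives the second bound.

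Let $f(V)=\Pr(F\mid V)$ and $p=A_t(F)$. Under label $t$, the Efron–Stein inequality [3] reads $\mathrm{Var}f\le\frac n2\mathbb E(f(V)-f(V'))^2$. Hence

$$A_t(F')=\mathbb E f(V)f(V')\le p^2+(1-\tfrac1n)\mathrm{Var}f\le p-p(1-p)/n .$$

The last expression is nondecreasing in $p$. □

For the other two lemmas, let $q_A(p)=\max\{y:A_s(L_A\ge y)\ge p\}$. By the Neyman–Pearson lemma, the least $A_t$-probability of an event with $A_s$-probability $u$ is

$$\beta_A(u)=\int_0^ue^{-q_A(p)}\,dp.\tag{5}$$

**LEMMA 5 (EXPANDING).** *Let $w>0$ and $g(p)=\min\{3p,\ \Phi(\Phi^{-1}(p)+w/\sqrt n)\}$. For every event $F$, some event $F'$ satisfies $A_s(F')=g(A_s(F))$ and $A_t(F')\le3e^{2\Delta+w\Lambda}A_t(F)$.*

PROOF. We have $\psi_A''\le n\Lambda^2$. So at $y=\psi_A'(\theta)$ we have $|z_A(y)|\le|\theta|\Lambda\sqrt n$. It follows that $z_A'=\theta/z_A\ge1/(\Lambda\sqrt n)$ between the extreme values of $L_A$.

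Let $y=q_A(p)$ with $0<p<1$. Lemma 2 gives $z_A(y-\Delta)\le-\Phi^{-1}(p)$. Hence

$$z_A(y-\Delta-w\Lambda)\le-\Phi^{-1}(p)-w/\sqrt n .$$

A second use of Lemma 2 gives $q_A(g(p))\ge q_A(p)-2\Delta-w\Lambda$.

The map $p\mapsto\Phi(\Phi^{-1}(p)+\eta)$ has derivative

$$\exp\big(-\eta\,\Phi^{-1}(p)-\eta^2/2\big),\tag{6}$$

which decreases in $p$ when $\eta>0$. So $g$ is concave and increasing, with $g(0)=0$, $g(1)=1$ and $g'\le3$. Substituting $g(p)$ for $p$ in Equation 5 yields $\beta_A(g(u))\le3e^{2\Delta+w\Lambda}\beta_A(u)$. □

The third lemma uses extra workers to reduce an exponentially small error while the other error stays unchanged.

**LEMMA 6 (SHARPENING).** *Let $A$ be $\gamma$-separating, with $n$ at least a constant that depends on $\Lambda$ and $\gamma$. For each $Q\ge2$ there is $k=O(\log Q)$, independent of $A$, such that $A'=A\cup G^k$ has the following property. Whenever $A_t(F)\le e^{-\gamma n/16}$, some event $F'$ satisfies $A'_s(F')=A_s(F)$ and $A'_t(F')\le A_t(F)/Q$.*

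PROOF. Put $\zeta=\gamma/(100\Lambda^2)$, which is below $1/2$ because $\gamma\le\Lambda$. Let $y_1=\psi_A'(\zeta-1)+\Delta$.

Under $A_t$, the variable $L_A$ has cumulant function $\chi(\theta)=\psi_A(\theta-1)$ and mean $\nu=-R_A(t,s,1)\le-\gamma n$. Since $\chi''\le n\Lambda^2$, for large $n$ we have

$$y_1+\Delta\le\nu+\gamma n/50\le0\le\chi'(1).$$

So the supremum of $\theta(y_1+\Delta)-\chi(\theta)$ over $\theta\ge0$ is attained in $[0,1]$. It is at most $\gamma n/50$, because $\chi(\theta)\ge\theta\nu$. For large $n$, Lemma 2 now gives

$$A_t(L_A\ge y_1)\ge\bar\Phi(\sqrt{\gamma n/25})>e^{-\gamma n/16}.$$

By Equation 5, this forces $A_s(F)\le A_s(L_A\ge y_1)$. Thus $q_A(p)\ge y_1$ for all $p\le A_s(F)$. Take $k=\lceil(2\Delta+\ln Q)/(\zeta\gamma)\rceil$. Lemma 3, applied to $A'$ and $A$, gives $q_{A'}(p)\ge q_A(p)+\ln Q$ for these $p$. The claim follows from Equation 5. □

## 5. MULTIPLE-CHOICE TASKS

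We now assemble the tests of Equation 2 into a strategy for all $\ell$ labels. The key point is that the bound on $A_t(F_{st})$ is the individual entry $M_{ts}$. These entries sum to exactly $\varepsilon_t$, so a union bound over the wrong labels loses nothing. The extra workers only have to settle the votings on which the tests reach no verdict.

We call a jury $K$ a *$\kappa$-panel* if it has a strategy whose error is at most $\kappa$ under every label. By Equation 1, $G^m$ is a $\kappa$-panel once $m\ge(2/\gamma)\ln(\ell/\kappa)$.

### 5.1 General Juries

**THEOREM 4.** *Let $A\succeq_2B$, and let $K$ be a $\kappa$-panel.*

1. *With no further assumption, $1-JQ(A\cup K,\alpha)\le(1+\kappa\ell)(1-JQ(B,\alpha))$ for all $\alpha$.*
2. *If $A$ is $\Lambda$-bounded with $n\ge1$ workers and $\kappa\le1/(4n\ell e^\Lambda)$, then $A\cup K\succeq B$.*

PROOF. Fix a strategy of $B$, and take the events of Equation 2. Let $Z_s=\bigcap_{t\ne s}F_{st}$. Our strategy returns the least $s$ for which $Z_s$ occurs. If there is none, it returns the result of $K$.

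Under truth $t$, the first clause returns a wrong label with probability at most $\sum_{s\ne t}M_{ts}=\varepsilon_t$. The panel is consulted with probability at most $A_t(Z_t^c)\le\ell\varepsilon_t$. The total error is therefore at most $(1+\kappa\ell)\varepsilon_t$. This proves statement 1.

For statement 2, first apply Lemma 4 to every $F_{st}$. Since $1-M_{ts}\ge1-\varepsilon_t$, the first clause is now wrong with probability at most $\varepsilon_t-\varepsilon_t(1-\varepsilon_t)/n$. The panel is consulted with probability at most $2\ell e^\Lambda\varepsilon_t$. We consider two cases.

(1) If $\varepsilon_t\le1/2$, the error is at most $\varepsilon_t-\varepsilon_t/(2n)+2\kappa\ell e^\Lambda\varepsilon_t\le\varepsilon_t$.

(2) If $\varepsilon_t>1/2$, the accuracy is at least $(1-\kappa)(1-\varepsilon_t)(1+\frac1{2n})\ge1-\varepsilon_t$.

Lemma 1 now gives $A\cup K\succeq B$. □

### 5.2 Removing the Dependence on Jury Size

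The factor $n$ in Theorem 4 arises because Lemma 4 gains very little. For separating juries we divide the labels into two groups. The labels on which $B$ is exponentially accurate receive their own decision regions. Outside those regions we use maximum likelihood, which is almost always right. Its tiny loss is recovered by handing a thin part of each region to a panel.

**THEOREM 5.** *Let $A$ be a nonempty $\Lambda$-bounded, $\gamma$-separating jury, and let $B$ be any jury. If $A\succeq_2B$, then $A\cup G^m\succeq B$ for some $m=O(\log\ell)$.*

PROOF. Let $n$ be the size of $A$. Set

$$w=8/\sqrt\gamma,\quad \Gamma=3e^{2\Delta+w\Lambda},\quad Q=2\ell^2\Gamma,\quad \tau=e^{-\gamma n/8},\quad \omega=\ell e^{-\gamma n/2}.$$

Let $k=O(\log\ell)$ be given by Lemma 6 for this $Q$. Let $c$ be a sufficiently large constant depending on $\Lambda$ and $\gamma$. If $n\le c\ln\ell$, the claim follows from Theorem 4. So we may assume that Lemma 6 applies and that

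$$2k\le n,\qquad \tau^2\ge2\ell\omega,\qquad \gamma n\ge64,\qquad \Phi^{-1}(\tau)\le-\sqrt{\gamma n/8}.$$

Put $A'=A\cup G^{2k}$. Let $K$ be a further $\frac12$-panel of $O(\log \ell)$ reference workers. Fix a strategy of $B$, and let $H=\{s:\varepsilon_s\le\tau\}$.

*Step 1: decision regions.* Let $s\in H$ and $t\ne s$. Apply Lemma 6 to the event $F_{st}^c$ of Equation 2, with the two labels exchanged. This replaces $F_{st}$ by an event with

$$A'_s(F_{st}^c)\le\varepsilon_s/Q,\qquad A'_t(F_{st})\le M_{ts}.$$

Only $k$ of the extra workers have been used, and the same $k$ serve all pairs.

If also $t\in H$ and $s<t$, apply Lemma 6 once more to obtain $A'_t(F_{st})\le\varepsilon_t/Q$. This is allowed because $A\cup G^k$ is $\gamma$-separating and has at most $2n$ workers, while $M_{ts}\le\varepsilon_t\le\tau$. For these pairs, redefine $F_{ts}=F_{st}^c$.

For $s\in H$, let $Z_s=\bigcap_{t\ne s}F_{st}$. These events are disjoint, and $A'_s(Z_s^c)\le\ell\varepsilon_s/Q$. Let $\Omega$ be the event that none of them occurs. For $t\notin H$,

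$$x_t:=A'_t(\Omega)\ge1-\sum_{s\in H}M_{ts}\ge1-\varepsilon_t.\tag{7}$$

*Step 2: the part handed to the panel.* Let $g$ be the function of Lemma 5 for $A'$ and $w$. Its shift $\eta=w/\sqrt{n+2k}$ satisfies $-\eta\Phi^{-1}(\tau)\ge2$ and $\eta^2\le1$. So the derivative in Equation 6 exceeds $3$ on $(0,\tau]$. By concavity,

$$g(p)-p=2p\ \text{ for } p\le\tau,\qquad g(p)-p\ge2\tau(1-p)\ \text{ for } p\ge\tau.\tag{8}$$

For $s\in H$ and $t\notin H$, apply Lemma 5 to $Z_s^c$, with the two labels exchanged. We obtain an event $Y_{st}$ with

$$A'_t(Y_{st})=g(A'_t(Z_s^c)),\qquad A'_s(Y_{st})\le\Gamma\ell\varepsilon_s/Q.$$

Let $Y_s=\bigcup_{t\notin H}Y_{st}$.

*Step 3: the strategy.*

- On $Z_s\setminus Y_s$, return $s$.
- On $Z_s\cap Y_s$, return the result of $K$.
- On $\Omega$, return the maximum-likelihood label of $A$.

Under a true label $s\in H$, the error is at most $(\ell+\ell^2\Gamma)\varepsilon_s/Q\le\varepsilon_s$.

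Now let the true label be $t\notin H$. By Equation 1, the third clause contributes at least $x_t-\min\{x_t,\omega\}$ to the accuracy. If $x_t\ge1-\tau/2$, this is already at least $1-\tau\ge1-\varepsilon_t$.

Otherwise, some $s\in H$ has $A'_t(Z_s)\ge\tau/(2\ell)$. Put $p=A'_t(Z_s^c)$, so that $x_t\le p\le1-\tau/(2\ell)$. By Equation 8,

$$A'_t(Z_s\cap Y_s)\ge g(p)-p\ge\min\{2x_t,\ \tau^2/\ell\}\ge2\min\{x_t,\omega\}.$$

The panel votes independently and is right with probability at least $1/2$. So the second clause contributes at least $\min\{x_t,\omega\}$. The total accuracy is at least $x_t$, which is at least $1-\varepsilon_t$ by Equation 7. Lemma 1 completes the proof. □

PROOF OF THEOREM 2. Case (a) follows from Theorems 4 and 5 and Equation 1. In case (b), first add $\lceil1320\Lambda/\gamma\rceil$ copies of $G$ to $A$. By Theorem 3, the enlarged jury dominates $B$ on pairs. It is $\Lambda$-bounded, and it is $\gamma$-separating if $A$ is. Now apply case (a). The converse was shown in Section 3.2. □

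## 6. LOWER BOUNDS

### 6.1 Dependence on the Number of Labels

**THEOREM 6.** *For all large $\ell$ there are $1$-bounded, $\frac1{20}$-separating workers $C$ and $D$, whose answers are subsets of the labels, with the following properties. They have equal scores, and $C^n$ and $D^n$ dominate each other on pairs for every $n$. Yet for some $n$, the relation $C^n\cup G^m\succeq D^n$ requires $m\ge(\ln\ell)/(60\Lambda)$.*

PROOF. Both workers tick each label independently. Worker $C$ ticks the true label with probability $1/3$ and each other label with probability $1/2$. Worker $D$ uses the same two probabilities in the opposite roles.

For a pair $s,t$, only the ticks on $s$ and $t$ are informative, and swapping them turns one worker into the other. This proves the claims on scores and pairs. All likelihood ratios are at most $2$, and the score at $\lambda=1/2$ is $-4\ln(\sqrt{1/6}+\sqrt{1/3})>1/20$.

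Let $P$ and $P'$ be the Bernoulli laws with means $1/3$ and $1/2$. Put

$$a=\mathrm{KL}(P\|P')=0.0566\ldots,\qquad b=\mathrm{KL}(P'\|P)=0.0588\ldots$$

Take $n=\lceil2\ln\ell/(a+b)\rceil$ and the uniform prior.

For $D^n$, compute for each label the log-likelihood ratio of $P'$ to $P$ on its $n$ ticks. Accept the label if this exceeds $T=(nb+\ln\ell)/2$. The true label is accepted with probability $1-o(1)$, by the law of large numbers. Each wrong label is accepted with probability at most $e^{-T}=o(1/\ell)$, by Markov's inequality. So $JQ(D^n,\alpha)\to1$.

For $C^n\cup G^m$, compare the voting with one in which all ticks are fair and the reference workers use row $0$. Under each label, the divergence from this law is at most $na+m\Lambda$. The same bound therefore holds for the mutual information between the truth and the votes. Fano's inequality gives

$$JQ(C^n\cup G^m,\alpha)\,\ln\ell\le na+m\Lambda+\ln2 .$$

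Dominance thus requires $m\Lambda\ge\big(\frac{b-a}{a+b}-o(1)\big)\ln\ell$, and $\frac{b-a}{a+b}>\frac1{60}$. □

### 6.2 Dependence on Jury Size without Separation

**THEOREM 7.** *Let $\ell=3$. For infinitely many $n$ there are a $1$-bounded jury $A$ of $n$ workers and a single worker $B$ with a $3\times3$ matrix such that $A\succeq_2B$, but $A\cup G^m\succeq B$ requires $m\ge(\ln n)/(5\Lambda)$.*

PROOF. Let $N$ be a large multiple of $3$. Put $h=3\lceil\frac12\log_2N\rceil$ and $\delta=2^{-h/3}\le N^{-1/2}$. Jury $A$ has $n=N+h$ yes/no workers in two groups.

- Each of the first $N$ says yes with probabilities $(\frac13,\frac23,\frac23)$ under labels $(0,1,2)$. Let $X$ count their yes votes.
- Each of the other $h$ says yes with probabilities $(\frac12,\frac23,\frac13)$. Let $Y$ count their yes votes.

An integer mean of a binomial law is also its median. So there is an event $F\subseteq\{X\ge2N/3\}$ of probability $1/2$ under labels $1$ and $2$. Likelihood ratios give $\beta:=A_0(F)\le2^{-N/3}/2$. Define

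$$B=\begin{bmatrix}1-2\beta&\beta&\beta\\ 1/2&1/2-\delta&\delta\\ 1/2&\delta&1/2-\delta\end{bmatrix}.$$

We first show that $A$ can simulate any two rows of $B$.

For rows $0$ and $1$, let $\pi=(1-3\beta,\ 2\beta\delta,\ \beta-2\beta\delta)/(1-2\beta)$. Answer according to $\pi$ outside $F$, and according to $2B_1-\pi$ on $F$. Both are probability vectors because $\beta\le\delta\le1/4$, and the resulting laws are $B_0$ and $B_1$. Rows $0$ and $2$ are symmetric.

For rows $1$ and $2$, answer $1$ on a subevent of $\{Y\ge2h/3\}$ that has probability $1/2$ under label $1$. Answer $2$ on its mirror image, and answer $0$ otherwise. The wrong nonzero answer has probability at most $\delta/2$. Randomly changing nonzero answers to $0$, and then randomly swapping $1$ and $2$, produces $B_1$ and $B_2$. Hence $A\succeq_2B$.

Now suppose that $A\cup G^m\succeq B$. We may assume $m\Lambda\le\ln N$. By Lemma 1, some strategy has accuracies at least $(1-2\beta,\frac12-\delta,\frac12-\delta)$.

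Let $U$ consist of all votes outside the first group. Its likelihood ratios are at most $2^he^{m\Lambda}$. Choose an integer $j=O(\log N)$ with $2^he^{m\Lambda}4^{-j}\le1/N$. Under $t\in\{1,2\}$, a change of measure to label $0$ gives

$$\Pr\big(\text{result } t,\ X\le\tfrac{2N}3-j\big)\le 2^he^{m\Lambda}\cdot2^{N/3-2j}\cdot2\beta\le1/N .$$

The first group has the same law under labels $1$ and $2$, and under this law $\Pr(X>2N/3-j)\le\frac12+O(j/\sqrt N)$. Given the votes of the first group, the accuracies under labels $1$ and $2$ sum to at most $2-\xi$, where

$$\xi=\sum_U\min\{\Pr(U\mid1),\Pr(U\mid2)\}.$$

Therefore $1-2\delta\le2/N+(2-\xi)(\frac12+O(j/\sqrt N))$. This gives $\xi=O(N^{-1/2}\log N)$.

On the other hand, Cauchy–Schwarz gives $\sum\min\{p,p'\}\ge\frac12(\sum\sqrt{pp'})^2$ for any two laws. Applying this to the second group yields

$$\xi\ge\tfrac12e^{-m\Lambda}(8/9)^h=\Omega(e^{-m\Lambda}N^{-0.26}).$$

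Comparing the two bounds gives $m\Lambda\ge(\ln n)/5$ for large $N$. □

## 7. APPLICATIONS TO WORKER RANKING AND JURY SELECTION

### 7.1 Exchange Rate between Workers

**COROLLARY 1.** *Let $C$ and $D$ be $\Lambda$-bounded workers, and let $C$ be $\gamma$-separating. Put*

$$\rho=\max_{s\ne t,\ \lambda\in[1/2,\infty]}\frac{R_D(s,t,\lambda)}{R_C(s,t,\lambda)} .$$

*For every $n$, the least $N$ with $C^N\succeq D^n$ satisfies $\rho n\le N\le\rho n+O(\log\ell)$.*

PROOF. The lower bound is the converse part of Theorem 2. For the upper bound, apply case (b) with $A=C^{\lfloor\rho n\rfloor+1}$ and $G=C$. □

In particular, if $\rho<1$, then $C^n\succeq D^n$ for all $n$ above a threshold of order $(\log\ell)/(1-\rho)$. If $\rho>1$, this dominance holds for no $n\ge1$.

**EXAMPLE 1.** A yes/no worker of quality $q$ has score $\frac1{\lambda-1}\ln\frac{\cosh((2\lambda-1)a)}{\cosh a}$, where $a=\frac12\ln\frac q{1-q}$. The ratio of the scores for $q=0.9$ and $q=0.6$ decreases in $\lambda$, by the monotone form of l'Hôpital's rule. It falls from $\ln0.36/\ln0.96\approx25.03$ to $\ln9/\ln1.5\approx5.42$. So in a large jury it takes about $25$ weak workers to replace each strong one. In the other direction, each strong worker can safely replace only about $5.4$ weak ones.

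### 7.2 All Consistent Additive Scores

**COROLLARY 2.** *Fix $\ell$. Let $S$ be a real function on the juries that are $\Lambda$-bounded for some $\Lambda$, with $S(A\cup B)=S(A)+S(B)$. Then $S$ is monotone with respect to $\succeq$ if and only if*

$$S(A)=\sum_{s\ne t}\int_{[1/2,\infty]}R_A(s,t,\lambda)\,d\nu_{st}(\lambda)$$

*for some finite nonnegative measures $\nu_{st}$.*

PROOF. Every such function is monotone, by the converse part of Theorem 2. For the other direction we follow the two-label argument of [16].

If $R_A\ge R_B$, then Theorem 2 gives $jS(A)+O(\log (j\ell))\,S(G)\ge jS(B)$ as $j\to\infty$. Hence $S(A)\ge S(B)$. So $R_A\mapsto S(A)$ defines a positive $\mathbb Q$-linear functional on the rational span of the scores.

This span consists of continuous functions on a compact space, and it contains $R_G\ge\gamma$. The functional is therefore bounded in the supremum norm, and it extends to a positive linear functional on the closure. The Hahn–Banach theorem for positive functionals extends it to all continuous functions. The Riesz representation theorem supplies the measures. □

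### 7.3 Selecting a Jury

**COROLLARY 3.** *Let all workers be $\Lambda$-bounded and $\gamma$-separating, with rational entries. There is $m=O(\log\ell)$ for which the following hold.*

1. *Given juries $A$ and $B$, an algorithm that is polynomial in the input size, including $\ell$, outputs a true statement among "$A\not\succeq B$" and "$A\cup G^m\succeq B$".*
2. *Suppose that some jury from a pool $C^{(1)},\dots,C^{(N)}$ with costs $c_i$ dominates $B$, and let $OPT$ be the least cost of such a jury. An optimal solution of*

$$\min\sum_ic_ix_i\quad\text{subject to}\quad\sum_ix_iR_{C^{(i)}}\ge R_B,\quad x\in\{0,1\}^N$$

*costs at most $OPT$, and it dominates $B$ after $m$ reference workers are added.*

PROOF. Statement 2 is immediate from the two directions of Theorem 2.

For statement 1, write $R_A(s,t,1+\theta)=\int_0^1\psi_A'(v\theta)\,dv$. This shows that the score is $|A|\Lambda^2$-Lipschitz in $\lambda$. For $\lambda>1$, it is also within $\ln(1/p)/(\lambda-1)$ of its value at $\infty$, where $p$ is the least positive probability of a voting. Scores are sums over workers, so a grid of polynomial size estimates $\min(R_A-R_B)$ within $1/2$.

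If the estimate is below $-1/2$, then $A\not\succeq B$. Otherwise $R_A\ge R_B-1$, and Theorem 2 applies after adding $\lceil1/\gamma\rceil$ copies of $G$. □

The program in statement 2 replaces the JQ, and the quantifier over all priors, by linear constraints. We do not claim that this integer program can be solved in polynomial time.

## 8. RELATED WORKS

**Jury Selection and Worker Models.** JSP was posed for majority voting in [4] and for BV in [23]. The latter paper proves monotonicity in a scalar quality and asks for its analogue for confusion matrices. The scores of [11, 17] were designed to assess individual workers and to detect spammers. They come with no dominance guarantee for the jury that is selected.

**Error Exponents.** For a fixed prior, the error exponent is governed by the least pairwise Chernoff information. This is known for multiple hypothesis testing [13] and for crowdsourcing [9], and a related order on experiments is studied in [15]. An exponent for a fixed prior does not give dominance, because the other members of a jury can move the effective prior arbitrarily far.

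**Comparison of Experiments.** Mu et al. [16] show that for a generic pair of bounded two-state experiments, Blackwell dominance in large samples is equivalent to having strictly larger Rényi divergences. They obtain the limiting exchange rate, the two-label case of Corollary 2, and a sufficient sample size that is cubic in the inverse of a gap parameter. For finite answer sets, Theorem 3 gives a constant margin for non-identical workers, and Corollary 1 gives a constant remainder in their rate.

Farooq et al. [7] extend the large-sample criterion to more states, using multivariate divergences. Theorem 2 is false for Blackwell's order, so it cannot be obtained by that route. To see this, take the workers of Theorem 6. The quantity $-\ln\sum_v\prod_tC_{tv}^{1/\ell}$ is additive and monotone in Blackwell's order. As $\ell$ grows, it tends to $b$ for $C$ and to $a$ for $D$. So for large $\ell$, Blackwell dominance of $C^n$ needs at least $1.03n$ copies of $D$, whereas $n+O(\log \ell)$ copies suffice for JQ.

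Li and Liu [14] rank experiments by pairwise Kullback–Leibler divergences under sequential sampling. In our setting the jury is fixed in advance. Hardness results for comparing the information leaked by programs appear in [22]. Theorem 1 concerns explicitly given matrices.

**Techniques.** Combining pairwise tests is a standard approach to classification [10]. Withholding a verdict on doubtful observations goes back at least to Forney's erasure decoding [8]. Lemmas 4 and 5 are in the spirit of the blowing-up method [1]. The passage from pairs to a maximum over all labels resembles the Sudakov–Fernique inequality for Gaussian processes [12].

## 9. CONCLUSIONS

We have studied which confusion matrices make a better jury. Exact comparison is coNP-hard. For workers with bounded likelihood ratios who separate all labels, an additive score built from pairs of rows settles the comparison up to $\Theta(\log\ell)$ workers, whatever the jury size. Without separation, dominance on pairs still suffices with $O(\log(n\ell))$ extra workers, and both logarithms are needed.

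One case remains open. The worker $B$ in Theorem 7 has likelihood ratios that grow with $n$. We do not know whether the term $\log n$ is needed when both juries are $\Lambda$-bounded but not separating.

## 10. REFERENCES

[1] R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 34, 1976.

[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Theorem 3.1. Oxford University Press, 2013.

[4] C. C. Cao, J. She, Y. Tong, and L. Chen. Whom to ask? Jury selection for decision making tasks on micro-blog services. *PVLDB*, 5(11), 2012.

[5] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.*, 28, 1979.

[6] X. Fan, I. Grama, and Q. Liu. Sharp large deviation probabilities for sums of independent bounded random variables. arXiv:1206.2501.

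[7] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel. Matrix majorization in large samples. *IEEE Trans. Inf. Theory*, 70, 2024. arXiv:2301.07353.

[8] G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Trans. Inf. Theory*, 14, 1968.

[9] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *ICML*, 2016.

[10] T. Hastie and R. Tibshirani. Classification by pairwise coupling. *Ann. Statist.*, 26, 1998.

[11] P. Ipeirotis, F. Provost, and J. Wang. Quality management on Amazon Mechanical Turk. In *SIGKDD Workshop on Human Computation*, 2010.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] C. C. Leang and D. H. Johnson. On the asymptotics of M-hypothesis Bayesian detection. *IEEE Trans. Inf. Theory*, 43, 1997.

[14] Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

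[15] G. Moscarini and L. Smith. The law of large demand for information. *Econometrica*, 70, 2002.

[16] X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 2021. arXiv:1906.02838.

[17] V. C. Raykar and S. Yu. Eliminating spammers and ranking annotators for crowdsourced labeling tasks. *JMLR*, 13, 2012.

[18] J. Reiczigel, L. Rejtő, and G. Tusnády. A sharpening of Tusnády's inequality. arXiv:1110.3627.

[19] I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82, 2010.

[20] M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 31, 1995.

[21] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 60, 2014.

[22] H. Yasuoka and T. Terauchi. Quantitative information flow: verification hardness and possibilities. arXiv:1004.0062.

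[23] Y. Zheng, R. Cheng, S. Maniu, and L. Mo. On optimality of jury selection in crowdsourcing. In *EDBT*, 2015. Section numbers refer to the full version.

[24] A. M. Zubkov and A. A. Serov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838.
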